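\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gt}{\bm{x}_{\mathrm{gt}}}
\newcommand{\Mgt}{M_{\mathrm{gt}}}
\newcommand{\nstd}{n_{\mathrm{std}}}
\newcommand{\Ssol}{\mathcal{S}}
\newcommand{\Sgm}{\mathcal{S}_{\mathrm{gm}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\bh}{{\bm{h}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\br}{{\bm{r}}}
\newcommand{\bs}{{\bm{s}}}
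\newcommand{\bg}{{\bm{g}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for iterated graph Laplacian regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the vanishing-noise convergence theorems of Aleotti, Bianchi, Bo\ss mann, Donatelli, and Maurino for three iterated graph Laplacian schemes. As in their work, we assume a bounded ground truth, joint coercivity and, for the error-equation and mixed schemes, a bounded penultimate iterate. The proof uses the fact that a Tikhonov minimizer minimizes its penalty exactly along the kernel of the forward operator. This property involves neither the data nor the regularization parameter. At each fixed discretization level, it reduces convergence of the standard scheme to convergence of its last two residuals. The ratio $\delta^2/\alpha$ of the squared noise level to the parameter matters only for the discretization-independent bound on the reconstructions, and there it need only stay bounded.
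\end{abstract}

\section{Introduction}

A linear image restoration problem is described by the equation
\begin{equation}\label{eq:ME}\tag{ME}
K\bx=\by^\delta ,
\end{equation}
in which $K$ is a linear map from the space $X$ of images with $N$ pixels to a Hilbert space $Y$. The right-hand side is a measurement of $\by\coloneqq K\gt$, for an unknown ground truth $\gt$, and satisfies
\[
\norm{\by^\delta-\by}_Y\le\delta .
\]
Typically $K$ is badly conditioned, and it may have a kernel. Graph Laplacian regularization takes a reference image $\bz$, forms a Laplacian $\Delta_\bz$ that couples nearby pixels of similar intensity in $\bz$, and minimizes
\begin{equation}\label{eq:tikhonov}
\frac12\norm{K\bx-\by^\delta}_Y^2+\frac{\alpha}{q}\norm{\Delta_\bz\bx}_q^q,
\qquad \alpha>0,\quad 1\le q\le2 .
\end{equation}

When $\bz$ is supplied by a preliminary reconstruction, this is the graphLa\texttt{+}$\Psi$ method of~\cite{BEADLL}. Weights that are updated during the reconstruction appear in nonlocal imaging, for instance in~\cite{PBC}. The repeated solution of~\eqref{eq:tikhonov}, with each minimizer used as the next reference, was proposed in~\cite{BBWL}, and a Landweber-type relative is analyzed in~\cite{BMG}.

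Our subject is the convergence theory of Aleotti, Bianchi, Bo\ss mann, Donatelli, and Maurino~\cite{ABBDM}. They call the iteration just described the \emph{standard scheme}. They assume a bounded ground truth, joint coercivity of $K$ and $\Delta_\bz$, nonincreasing parameters $\alpha_n\downarrow0$, and a stopping index with
\begin{equation}\label{eq:rule}
\alpha_{n(\delta)}\to0,\qquad \delta^2/\alpha_{n(\delta)}\to0\qquad\text{as }\delta\downarrow0 .
\end{equation}
Their main result~\cite[Theorem~5.2]{ABBDM} makes three assertions about the stopped iterates: their residuals vanish, their norms are bounded independently of $N$, and they approach the set of \emph{graph-minimizing solutions}. These are the exact solutions that minimize, among all exact solutions, the penalty built from some exact solution. Theorems~6.2 and~6.3 of~\cite{ABBDM} concern an \emph{error-equation scheme} and a \emph{mixed scheme}, and give convergence to the set of all exact solutions when the penultimate iterate stays bounded.

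The proof in~\cite{ABBDM}, the only one we know of, adapts the usual convergence argument for variational regularization~\cite[Theorem~3.26]{SGGHL}. The same route is taken for data-dependent penalties in~\cite[Theorem~3.15]{BEADLL} and~\cite[Theorem~8]{NA}. One compares the iterate with exact solutions and finds that its penalty exceeds theirs by at most $\delta^2/(2\alpha_n)$. This defect has to be controlled at the last two steps to obtain compactness, and it has to vanish to identify the limit.

In this note we compare the iterate $\bx$ with the images $\bx+\bv$, $\bv\in\ker K$. They all have the same fidelity term, so there is no defect:
\begin{equation}\label{eq:idea}
\norm{\Delta_\bz\bx}_q\le\norm{\Delta_\bz(\bx+\bv)}_q\qquad\text{for all }\bv\in\ker K .
\end{equation}
This one inequality does both jobs. Together with coercivity it bounds $\bx$ in terms of $K\bx$, which gives compactness. It is also preserved under limits, and when $K\bx=K\bz=\by$ it is the definition of a graph-minimizing solution. For fixed $N$, the convergence proof therefore needs neither the second condition in~\eqref{eq:rule} nor the monotonicity of $(\alpha_n)$.

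Most of the supporting material can be dropped as well. We do not use the Riesz--Thorin and Lipschitz estimates of~\cite[Lemma~1 and Corollary~1]{ABBDM}, a separate existence proof for graph-minimizing solutions~\cite[Remark~1]{ABBDM}, or a uniform bound on $\norm{K}$. A single one-step estimate gives the residual and norm bounds for all three schemes, and the error-equation and mixed schemes need no subsequence argument. We recover all the conclusions of the three convergence theorems, for every $q\in[1,2]$ and every selection of minimizers. As in~\cite{ABBDM}, the residual and norm bounds are independent of $N$, while convergence of the distances is established at each fixed $N$. The finite-iteration stability results of that paper are separate statements and are not treated here.

The ingredients are elementary and have known sources. Inequality~\eqref{eq:idea} is a form of the classical observation that a Tikhonov minimizer also solves a constrained problem; see~\cite[Theorem~2.3]{LW} and the references there. For $q=2$ and a fixed penalty operator, it is the minimum-seminorm property behind the weighted pseudoinverse~\cite{Elden}. From~\cite{ABBDM} we keep the use of the ground truth, or of the true error, as a test element for the a priori bounds, and the idea of taking limits of two consecutive iterates. Our contribution is to base the analysis of the changing graph on~\eqref{eq:idea}. None of the cited results is used in the proofs.

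Section~\ref{sec:graph} defines the graph Laplacian. Section~\ref{sec:step} states the hypotheses and proves two lemmas about one minimization. Section~\ref{sec:schemes} recalls the schemes, and Sections~\ref{sec:standard} and~\ref{sec:error} prove their convergence.

\section{Graph setting and a graph estimate}\label{sec:graph}

We use the setting of~\cite{ABBDM}. Let $P\subset\mathbb Z^2$ be a set of $N$ pixels, let $X=\R^P$, and put
\[
\norm{\bu}_p\coloneqq\Bigl(\frac1N\sum_{i\in P}|\bu(i)|^p\Bigr)^{1/p},
\qquad
\dist_2(\bx,U)\coloneqq\inf_{\bu\in U}\norm{\bx-\bu}_2 .
\]
The exponent $q\in[1,2]$ is fixed throughout. Because of the normalization, $\norm{\bu}_q\le\norm{\bu}_2$.

The graph depends on a radius $R\in\mathbb N$, a width $\sigma>0$, and a contrast cap $B_{\rm c}>0$, none of which varies with $N$. The neighbors of a pixel $i$ form the set
\[
\Ncal_R(i)\coloneqq\{j\in P: 0<|i_1-j_1|+|i_2-j_2|\le R\}.
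\]
Let $d_R$ be a bound on $|\Ncal_R(i)|$ valid for all $i$ and $N$, for instance $2R(R+1)$.

\begin{definition}[Graph Laplacian of a reference image]
For $\bz,\bu\in X$ and $i\in P$, set
\[
(\Delta_\bz\bu)(i)\coloneqq\sum_{j\in\Ncal_R(i)}\omega_\bz(i,j)\bigl(\bu(i)-\bu(j)\bigr),
\qquad
\omega_\bz(i,j)\coloneqq\exp\Bigl(-\frac{\min\{|\bz(i)-\bz(j)|,B_{\rm c}\}^2}{\sigma^2}\Bigr).
\]
\end{definition}

\begin{lemma}\label{lem:graph}
The map $(\bz,\bu)\mapsto\Delta_\bz\bu$ is continuous, and $\norm{\Delta_\bz\bu}_q\le2d_R\norm{\bu}_2$ for all $\bz,\bu\in X$.
\end{lemma}

\begin{proof}
Each entry of $\Delta_\bz\bu$ is a finite sum of continuous functions of $(\bz,\bu)$. The weights lie in $[0,1]$, so the Cauchy--Schwarz inequality gives
\[
|(\Delta_\bz\bu)(i)|^2\le2d_R\sum_{j\in\Ncal_R(i)}\bigl(\bu(i)^2+\bu(j)^2\bigr).
\]
After summation over $i$, each $\bu(k)^2$ occurs at most $2d_R$ times. Hence $\norm{\Delta_\bz\bu}_q\le\norm{\Delta_\bz\bu}_2\le2d_R\norm{\bu}_2$.
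\end{proof}

\section{Single iteration step}\label{sec:step}

The operator, the data, and the ground truth may all depend on $N$. We make the following two assumptions.

\begin{hypothesis}[Bounded ground truth]\label{hyp:gt}
We have $K\gt=\by$ and $\norm{\gt}_2\le\Mgt$, where $\Mgt$ does not depend on $N$.
\end{hypothesis}

\begin{hypothesis}[Joint coercivity]\label{hyp:coercive}
For some constant $C_J$ that does not depend on $N$,
\begin{equation}\label{eq:coercive}
\norm{\bu}_2\le C_J\bigl(\norm{K\bu}_Y+\norm{\Delta_\bz\bu}_q\bigr)\qquad\text{for all }\bu,\bz\in X .
\end{equation}
\end{hypothesis}

These are Hypotheses~1 and~2 of~\cite{ABBDM}, with the uniform bound on $\norm{K}$ omitted from the second. Conditions of the type~\eqref{eq:coercive} go back to Morozov~\cite{Morozov}.

\begin{definition}[Exact and graph-minimizing solutions]\label{def:solutions}
Set
\[
\Ssol(\by)\coloneqq\{\bs\in X:K\bs=\by\},
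\qquad
\Sgm(\by)\coloneqq\bigcup_{\bz\in\Ssol(\by)}\ \argmin_{\bs\in\Ssol(\by)}\norm{\Delta_\bz\bs}_q .
\]
\end{definition}

This agrees with~\cite[Definition~3]{ABBDM}, because $t\mapsto t^q/q$ is strictly increasing on $[0,\infty)$.

On the range of $K$, let $K^\dagger$ be the inverse of the restriction of $K$ to $(\ker K)^\perp$. It is a linear map between finite-dimensional spaces, so there is a constant $\kappa<\infty$ with
\begin{equation}\label{eq:kappa}
KK^\dagger\bg=\bg,\qquad \norm{K^\dagger\bg}_2\le\kappa\norm{\bg}_Y\qquad\text{for all }\bg\in K(X).
\end{equation}
The constant $\kappa$ may grow with $N$. It will enter only statements about a fixed $N$.

For data $\bg\in Y$, a reference $\bz\in X$, and $\alpha>0$, one step of any of the schemes selects an element of
\[
T^q_{\alpha,\bz}(\bg)\coloneqq\argmin_{\bu\in X}
\Bigl\{\frac12\norm{K\bu-\bg}_Y^2+\frac\alpha q\norm{\Delta_\bz\bu}_q^q\Bigr\}.
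\]
Under Hypothesis~\ref{hyp:coercive} this set is nonempty, since the functional is continuous and has bounded sublevel sets.

The first lemma is the familiar comparison with an image that fits the data. We state it as an estimate of the difference, which makes it apply to all three schemes.

\begin{lemma}\label{lem:fit}
Assume Hypothesis~\ref{hyp:coercive}. Let $\bu\in T^q_{\alpha,\bz}(\bg)$, and let $\bw\in X$ satisfy $\norm{K\bw-\bg}_Y\le\delta$ and $2d_R\norm{\bw}_2\le b$. Then
\begin{equation}\label{eq:fit}
\begin{aligned}
\norm{K(\bu-\bw)}_Y&\le \varepsilon_b(\delta,\alpha)\coloneqq2\delta+\sqrt{2\alpha b^q},\\
\norm{\bu-\bw}_2&\le E_b(\delta,\alpha)\coloneqq C_J\bigl(\varepsilon_b(\delta,\alpha)+2b+(\delta^2/\alpha)^{1/q}\bigr).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:graph}, $\norm{\Delta_\bz\bw}_q\le b$. Comparing $\bu$ with $\bw$ therefore gives
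\[
\norm{K\bu-\bg}_Y^2+\frac{2\alpha}{q}\norm{\Delta_\bz\bu}_q^q\le\delta^2+\frac{2\alpha}{q}\,b^q .
\]
Since $1\le q\le2$, we get $\norm{K\bu-\bg}_Y\le\delta+\sqrt{2\alpha b^q}$ and $\norm{\Delta_\bz\bu}_q\le b+(\delta^2/\alpha)^{1/q}$. Now use the triangle inequality, and apply~\eqref{eq:coercive} to $\bu-\bw$.
\end{proof}

The second lemma is the comparison along the kernel. Neither $\alpha$ nor $\bg$ appears in its conclusions.

\begin{lemma}\label{lem:kernel}
Assume Hypothesis~\ref{hyp:coercive}. Every $\bu\in T^q_{\alpha,\bz}(\bg)$ satisfies
\begin{align}
\norm{\Delta_\bz\bu}_q&\le\norm{\Delta_\bz(\bu+\bv)}_q\qquad\text{for all }\bv\in\ker K,\label{eq:kernel}\\
\norm{\bu}_2&\le C_J(1+2d_R\kappa)\norm{K\bu}_Y .\label{eq:proper}
\end{align}
\end{lemma}

\begin{proof}
The fidelity term takes the same value at $\bu$ and at $\bu+\bv$, which proves~\eqref{eq:kernel}. The choice $\bv=K^\dagger K\bu-\bu$ and Lemma~\ref{lem:graph} give $\norm{\Delta_\bz\bu}_q\le2d_R\kappa\norm{K\bu}_Y$. Inserting this in~\eqref{eq:coercive} proves~\eqref{eq:proper}.
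\end{proof}

\section{The iterated schemes}\label{sec:schemes}

Let $\alpha_1,\alpha_2,\ldots$ be positive, let $\norm{\by^\delta-\by}_Y\le\delta$, and let $\bx_0^\delta\in X$ be arbitrary. The schemes of~\cite{ABBDM} are made of two kinds of steps. A \emph{standard step} is
\begin{equation}\label{eq:standard}
\bx_n^\delta\in T^q_{\alpha_n,\bx_{n-1}^\delta}(\by^\delta).
\end{equation}
An \emph{error step} computes a correction from the residual:
\begin{equation}\label{eq:error}
\br_{n-1}^\delta\coloneqq\by^\delta-K\bx_{n-1}^\delta,
\qquad
\bh_n^\delta\in T^q_{\alpha_n,\bh_{n-1}^\delta}(\br_{n-1}^\delta),
\qquad
\bx_n^\delta=\bx_{n-1}^\delta+\bh_n^\delta .
\end{equation}
The \emph{standard scheme} uses~\eqref{eq:standard} for all $n\ge1$. The \emph{mixed scheme} fixes an integer $\nstd\ge1$ and uses~\eqref{eq:standard} for $n\le\nstd$ and~\eqref{eq:error} for $n>\nstd$, with an arbitrary first reference $\bh_{\nstd}^\delta\in X$. The same prescription with $\nstd=0$ is the \emph{error-equation scheme}.

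Each scheme returns $\bx_{n(\delta)}^\delta$, where $n(\delta)\ge1$ counts all the steps performed. The sequence $(\alpha_n)$ and the function $n(\delta)$ are chosen a priori and do not depend on $N$. If a step has several minimizers, any of them may be taken.

\section{Regularization properties of the standard scheme}\label{sec:standard}

The following statement contains~\cite[Theorem~5.2]{ABBDM}, where $(\alpha_n)$ is also assumed to be nonincreasing and $\delta^2/\alpha_{n(\delta)}$ to tend to zero.

\begin{theorem}\label{thm:standard}
Assume Hypotheses~\ref{hyp:gt} and~\ref{hyp:coercive}, and let $(\bx_n^\delta)$ be generated by the standard scheme. Suppose that $\alpha_n\to0$ as $n\to\infty$ and that $\alpha_{n(\delta)}\to0$ as $\delta\downarrow0$. Then, as $\delta\downarrow0$, the following hold.
\begin{enumerate}[(i)]
\item $\norm{K\bx_{n(\delta)}^\delta-\by}_Y\to0$.
\item If $\delta^2/\alpha_{n(\delta)}$ stays bounded, then $\norm{\bx_{n(\delta)}^\delta}_2$ stays bounded by a constant independent of $N$.
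\item For each fixed $N$, the set $\Sgm(\by)$ is nonempty and
\[
\dist_2\bigl(\bx_{n(\delta)}^\delta,\Ssol(\by)\bigr)\le\dist_2\bigl(\bx_{n(\delta)}^\delta,\Sgm(\by)\bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fit} with $\bw=\gt$ and $b=2d_R\Mgt$ gives, for all $n\ge1$ and $\delta>0$,
\begin{equation}\label{eq:bounds}
\norm{K\bx_n^\delta-\by}_Y\le\varepsilon_b(\delta,\alpha_n),
\qquad
\norm{\bx_n^\delta}_2\le\Mgt+E_b(\delta,\alpha_n).
\end{equation}
The right-hand sides do not depend on $N$, and (i) and (ii) follow.

For (iii), take any sequence $\delta_j\downarrow0$, and denote the last two iterates by
\[
\bu_j\coloneqq\bx_{n(\delta_j)}^{\delta_j},\qquad \bz_j\coloneqq\bx_{n(\delta_j)-1}^{\delta_j}.
\]
Every $\alpha_n$ is positive, so $\alpha_{n(\delta_j)}\to0$ implies $n(\delta_j)\to\infty$. Thus, for large $j$, both iterates come from a step~\eqref{eq:standard}, and the first bound in~\eqref{eq:bounds} gives $K\bu_j\to\by$ and $K\bz_j\to\by$. By~\eqref{eq:proper} both sequences are bounded. Along a subsequence, then, $\bu_j\to\bu$ and $\bz_j\to\bz$, with $\bu,\bz\in\Ssol(\by)$.

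Each pair $(\bz_j,\bu_j)$ satisfies~\eqref{eq:kernel}, and by continuity so does $(\bz,\bu)$. Since $\bu+\ker K=\Ssol(\by)$, this says that $\bu\in\Sgm(\by)$. Hence $\Sgm(\by)$ is a nonempty subset of $\Ssol(\by)$, and every sequence $\delta_j\downarrow0$ has a subsequence along which the distance to it tends to zero. This proves (iii).
\end{proof}

\begin{remark}
In the proof of (iii), the parameter rule serves only to ensure that at least two steps are taken and that the last two residuals tend to zero. Conclusion (iii) therefore holds for any choice of parameters and stopping index with these two properties, even one that depends on the data.
\end{remark}

\section{Regularization properties of the error-equation and mixed schemes}\label{sec:error}

For $\nstd=0$ the next statement contains~\cite[Theorem~6.2]{ABBDM}, and for $\nstd\ge1$ it contains~\cite[Theorem~6.3]{ABBDM}. In the notation used there, $n(\delta)=\nstd+m(\delta)$.

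\begin{theorem}\label{thm:error}
Assume Hypotheses~\ref{hyp:gt} and~\ref{hyp:coercive}, and let $(\bx_n^\delta)$ be generated by the error-equation or the mixed scheme. Suppose that $n(\delta)>\nstd$, that $\alpha_{n(\delta)}\to0$ as $\delta\downarrow0$, and that
\begin{equation}\label{eq:predecessor}
\norm{\bx_{n(\delta)-1}^\delta}_2\le M_X\qquad\text{for all small }\delta>0,
\end{equation}
where $M_X$ depends on neither $N$ nor $\delta$. Then, as $\delta\downarrow0$, the following hold.
\begin{enumerate}[(i)]
\item $\norm{K\bx_{n(\delta)}^\delta-\by}_Y\to0$.
\item If $\delta^2/\alpha_{n(\delta)}$ stays bounded, then $\norm{\bx_{n(\delta)}^\delta}_2$ stays bounded by a constant independent of $N$.
\item For each fixed $N$, $\dist_2\bigl(\bx_{n(\delta)}^\delta,\Ssol(\by)\bigr)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $n=n(\delta)$, and apply Lemma~\ref{lem:fit} with
\[
\bu=\bh_n^\delta,\qquad \bg=\br_{n-1}^\delta,\qquad \bw=\gt-\bx_{n-1}^\delta,\qquad b=2d_R(\Mgt+M_X).
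\]
Here $K\bw-\bg=\by-\by^\delta$ and $\bu-\bw=\bx_n^\delta-\gt$. So~\eqref{eq:bounds} holds for this $n$ and this $b$ whenever the bound~\eqref{eq:predecessor} does, which proves (i) and (ii). For any $\bx\in X$, the image $\bx-K^\dagger(K\bx-\by)$ lies in $\Ssol(\by)$. Hence $\dist_2(\bx,\Ssol(\by))\le\kappa\norm{K\bx-\by}_Y$ by~\eqref{eq:kappa}, and (iii) follows from (i).
\end{proof}

\begin{remark}
For fixed $N$, conclusions (i) and (iii) remain true if~\eqref{eq:predecessor} is replaced by boundedness of $\br_{\nstd}^\delta$ as $\delta\downarrow0$. This is automatic for the mixed scheme, by~\eqref{eq:bounds} at $n=\nstd$. For the error-equation scheme it means that $K\bx_0^\delta$ stays bounded.

To see this, compare $\bh_k^\delta$ with $\bm 0$ in~\eqref{eq:error}, which gives $\norm{\br_k^\delta}_Y\le\norm{\br_{k-1}^\delta}_Y$ for $k>\nstd$. With $n=n(\delta)$, the image $\bw=K^\dagger(\by-K\bx_{n-1}^\delta)$ then satisfies $\norm{\bw}_2\le\kappa(\norm{\br_{\nstd}^\delta}_Y+\delta)$. It has the same image under $K$ as $\gt-\bx_{n-1}^\delta$. The first estimate in~\eqref{eq:fit} therefore gives $\norm{K\bx_n^\delta-\by}_Y\le\varepsilon_b(\delta,\alpha_n)$ for small $\delta$, with $b$ independent of $\delta$. This yields (i), and (iii) follows as before.
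\end{remark}

\section*{Conclusions}

Under Hypotheses~\ref{hyp:gt} and~\ref{hyp:coercive}, together with~\eqref{eq:predecessor} for the schemes that use error steps, the three convergence theorems of~\cite{ABBDM} follow from two comparisons within a single minimization. Comparison with the ground truth, or with the true error, gives the estimates that are independent of the number of pixels. Comparison along $\ker K$ shows that each standard iterate is already optimal for its graph among the images with the same data. At a fixed discretization level, convergence to the graph-minimizing solutions then requires only that the last two residuals vanish.

\end{document}
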